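# The Walls Have Many Ears: Estimating Joint Leakage under a Fixed Number of Hop Limits in Directed Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A message in a social network leaks when a chain of forwards carries it to an unwanted reader soon enough. Checking a privacy threshold requires the probability of this event with small relative error. Direct sampling fails when the leak is rare, and cutset bounds carry no accuracy guarantee. The recent approximation scheme for two-terminal reliability treats one route of unrestricted length, whereas a leak can involve several overlapping routes, each with a hop limit.

For every fixed $k$, we give a fully polynomial randomized approximation scheme (FPRAS) for the probability that $k$ pairs are simultaneously within prescribed hop distances in a directed graph with independent random arcs. The graph is arbitrary and the hop limits are part of the input. The result extends to independent, polynomially bounded, positive integer delays. It rests on a structural theorem: the union of $k$ shortest paths in a positively weighted digraph has cutwidth $O(k^4)$. Approximation becomes NP-hard if $k$ is part of the input, or if $k=2$ and delays are written in binary.

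**Categories and Subject Descriptors:** F.2.2 [**Analysis of Algorithms and Problem Complexity**]

**General Terms:** Algorithms, Theory

**Keywords:** Information leakage, network reliability, shortest paths, cutwidth

## 1. INTRODUCTION

Users of a social network choose who sees a post first, but they cannot choose who repeats it. Dinh, Shen and Thai [11] proposed sharing with a *circle of trust*: a set of friends for which each unwanted target is unlikely to hear the message within $\delta$ hops. Their greedy algorithm repeatedly estimates this probability. It can use sampling, whose cost grows with the inverse of the probability, or disjoint cutsets, which give an upper bound that may be loose.

Suppose that Dana shares news of a job offer and hides the post from her manager. The platform blocks reshares, so the news leaks only if someone retells it in a new post. This takes one route from Dana to the reteller and another from the reteller to the manager. The two routes share a hop budget, and they may use the same links. If Dana asks whether three particular colleagues will all hear in time, there are six routes.

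These routes cannot be estimated separately. In a directed network, two shortest routes can pass through the same $q$ uncertain links in opposite orders. If each link works with probability $p$, then both routes work with probability $p^q$, while multiplying their probabilities gives $p^{2q}$. With more routes, such overlaps can be combined in cycles. For plain reachability one can simplify overlaps by rerouting [13, 14], but rerouting may break a hop limit.

Feng, Fu and Guo [15] recently gave an FPRAS for one pair without a hop limit. We extend this to any fixed number of pairs with arbitrary hop limits. The contributions are these.

- The vertices of $k$ shortest paths in a positively weighted digraph can be ordered so that only $O(k^4)$ arcs of the paths cross each gap (Theorem 1). To our knowledge, linear layouts of bounded width were previously known only for undirected graphs [5, 12].
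- For independent arc delays in $\{1,\dots,L,\infty\}$, the probability of meeting $k$ deadlines can be approximated within $1+\epsilon$ in time $(nL)^{O(k^4)}$ times a polynomial in the input size and $1/\epsilon$ (Theorem 2). The probability may be exponentially small.
- Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, neither the restriction on $k$ nor the restriction on the delays can be dropped (Theorem 3).
- Leakage along walks in the model of [11], with independent channels, has an FPRAS when $\delta$ is part of the input. So does joint leakage to any fixed number of targets (Corollary 1).

Section 2 defines the problem. Section 3 proves the structural theorem, and Section 4 gives the estimator and the hardness results. Section 5 returns to circles of trust. Sections 6 and 7 discuss related work and open questions.

## 2. MODEL AND PROBLEM DEFINITION

### 2.1 Leakage Model

We use the Sharing-Mentioning Leakage (SML) model of [11] with independent channels. A social link $(u,v)$ carries a *sharing arc*, live with probability $a_{uv}$, and a *mentioning arc*, live with probability $p_{uv}$. All arcs are independent. The only arcs leaving the source are the sharing arcs to its circle of trust.

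A *rule* is a word over $\{\mathsf S,\mathsf M,\diamond\}$. The letters $\mathsf S$ and $\mathsf M$ match one sharing arc and one mentioning arc, respectively. The wildcard $\diamond$ matches any sequence of arcs, possibly empty. The Facebook and Google+ settings of [11] are the rules $\mathsf S{\diamond}\mathsf M{\diamond}$ and $\mathsf{SM}{\diamond}$. The message *leaks* to $t$ if some live walk from the source to $t$ has at most $\delta$ arcs and matches the rule.

A walk may revisit a user, who can see the original post first and a retelling later. If revisits were forbidden, even deciding whether leakage is possible would be NP-hard for unbounded $\delta$. Indeed, a single mentioning arc would encode the directed two disjoint paths problem [16].

### 2.2 Problem Definition

Let $G$ be a digraph with $n\ge2$ vertices and arcs in total. Each arc independently has a *delay* in $\{1,\dots,L,\infty\}$, with given rational probabilities. Delay $\infty$ means that the arc is not live. A *demand* $(s,t,\delta)$ is met if some path from $s$ to $t$ has total delay at most $\delta$. Hop limits are the case $L=1$.

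PROBLEM 1 ($k$-DEADLINE LEAKAGE). *The input is $G$, the delay distributions, and an explicit list of alarms, each a set of at most $k$ demands. Find the probability $\ell$ that at least one alarm has all its demands met.*

## 3. CUTSETS FOR $k$ SHORTEST PATHS

In this section $H$ is the union of $k$ shortest paths $P_1,\dots,P_k$ of a digraph with positive real arc lengths. Each path gets its own copies of its arcs. Distances $d$ are measured in $H$, where the paths are still shortest.

Let $(W_1,\dots,W_q)$ be an ordered partition of a set $U\subseteq V(H)$. Its *width* is the largest number of arcs of $H[U]$, in either direction, between a prefix $W_1\cup\dots\cup W_j$ and the rest of $U$. The *cutwidth* $\mathrm{cw}(U)$ is the least width of an ordered partition into single vertices.

Suppose that each part of a partition of width $w$ is refined by a partition of width at most $w'$. The result has width at most

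$$2w+w'. \tag{1}$$

This is because an arc crossing a gap inside a part either lies in that part or crosses one of the two old gaps bordering it.

### 3.1 Cutting by Round-Trip Distance

We use the round-trip metric $\rho(u,v)=d(u,v)+d(v,u)$ [10]. It is finite exactly within strong components. Diameters refer to $\rho$, the distance between two sets is the least distance between their members, and $B(K,\theta)=\{v:\rho(K,v)\le\theta\}$.

If $u,x,v$ occur in this order on one of the paths, then $d(u,v)=d(u,x)+d(x,v)$. The triangle inequality then gives

$$\rho(u,x)\le\rho(u,v),\qquad \rho(x,v)\le\rho(u,v). \tag{2}$$

LEMMA 1. *For every vertex set $K$ and every $R>0$, there is $\theta\in[R,2R)$ such that at most $6k|K|$ arcs have exactly one end in $B(K,\theta)$.*

PROOF. Choose $\theta$ uniformly. It suffices to show that, for one center $c$ and one path, the expected number of cut arcs is at most 6.

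Let $u$ and $v$ be the first and last vertices of the path in $B(c,2R)$. If there are none, no arc is cut. At most two cut arcs lie outside the subpath from $u$ to $v$. Along this subpath, both

$$f(x)=d(u,x)+d(x,c)\quad\text{and}\quad g(x)=d(u,x)-d(c,x)$$

are finite and nondecreasing, and $\rho(c,x)=f(x)-g(x)$. The total variation of $\rho(c,\cdot)$ on the subpath is therefore at most

$$2d(u,v)+d(v,c)-d(u,c)-d(c,v)+d(c,u).$$

Since $d(u,v)\le d(u,c)+d(c,v)$, this is at most $\rho(c,u)+\rho(c,v)\le4R$. An arc $(x,y)$ is cut with probability at most $|\rho(c,x)-\rho(c,y)|/R$. So the subpath contributes at most 4. □

The next lemma is a simple form of directed region growing [24].

LEMMA 2. *Let $\Delta>0$. From a digraph of total arc length $\Lambda$, one can delete at most $9(\Lambda/\Delta)^2$ arcs so that all distances within each remaining strong component are at most $\Delta$.*

PROOF. We use induction on the number of vertices, with distances measured in the current digraph. Strong components can be treated separately. So assume that the digraph is strongly connected and that $d(u,v)>\Delta$ for some $u,v$.

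Choose $\theta$ uniformly in $[\Delta/3,2\Delta/3]$ and let $A=\{x:d(u,x)\le\theta\}$. In expectation at most $3\Lambda/\Delta$ arcs leave $A$. Fix a value of $\theta$ achieving this bound and delete those arcs. No strong component now meets both $A$ and its complement.

On a shortest path from $u$ to $v$, the arcs with tail in $A$ have total length at least $\Delta/3$. So do the arcs with head outside $A$. Hence the subgraphs induced by $A$ and its complement have lengths $\Lambda_1,\Lambda_2\le\Lambda-\Delta/3$, and $\Lambda_1+\Lambda_2\le\Lambda$. By induction, the total number of deletions is at most

$$\frac{3\Lambda}{\Delta}+\frac{9\Lambda(\Lambda-\Delta/3)}{\Delta^2}=\frac{9\Lambda^2}{\Delta^2}.\qquad\square$$

LEMMA 3. *Let $U$ and $K$ lie in one strong component of $H$, with $1\le|K|\le4$. Then $U$ has an ordered partition of width $O(k^2)$ in which every part $W$ satisfies $\mathrm{diam}(W)\le\rho(K,W)/5$.*

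PROOF. For each integer $j$, take $\theta_j\in[2^j,2^{j+1})$ from Lemma 1. List the vertices of $U\cap K$ as single parts. Follow them by the nonempty *rings*

$$U\cap\big(B(K,\theta_{j+1})\setminus B(K,\theta_j)\big)$$

in increasing order of $j$. Since each vertex meets at most $2k$ arcs, this partition has width at most $24k$. By (1), it remains to refine each ring with width $O(k^2)$.

Put $R=2^j$. The vertices of ring $j$ are at distance between $R$ and $4R$ from $K$. For $c\in K$, let $Q_{c,i}$ be the subpath of $P_i$ between its first and last vertices in $B(c,4R)$, if there are any. Its length is at most $8R$.

Apply Lemma 2 to the union of these at most $4k$ subpaths, with $\Delta=R/10$. It deletes $O(k^2)$ arcs. Order the remaining strong components topologically and intersect them with the ring. Each part has diameter at most $R/5$.

A subpath moves backwards in this order only along deleted arcs. If it has $b$ deleted arcs, it crosses any gap at most $2b+1$ times. Each arc lies on at most four subpaths, so together they cross any gap $O(k^2)$ times. Any other arc of $P_i$ inside the ring starts at the last vertex of some $Q_{c,i}$. There are at most $4k$ such arcs in all. □

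### 3.2 The Linear Order

Let $s_i$ be the first vertex of $P_i$. On the common vertices of $P_i$ and $P_j$, define the *offset*

$$\sigma_{ij}(v)=d(s_i,v)-d(s_j,v).$$

Suppose that $u$ precedes $v$ on $P_i$. If it also does so on $P_j$, their offsets are equal. Otherwise $\sigma_{ij}(v)-\sigma_{ij}(u)=\rho(u,v)>0$. Thus **two common vertices occur in the same order on both paths exactly when their offsets are equal**.

Let $r_{ij}(U)$ be the number of distinct offsets on $U\cap P_i\cap P_j$, capped at 2. The *rank* of $U$ is $r(U)=\sum_{i<j}r_{ij}(U)$, which is at most $k(k-1)$. Call a subset $S\subseteq U$ *full* if $r(S)=r(U)$.

We will split $U$ into parts that are single vertices or are not full. The following lemma supplies the centers needed to do this with Lemma 3.

LEMMA 4. *Let $U$ lie in one strong component, with $H[U]$ weakly connected and $r(U)>0$. Then $U$ has an ordered partition of width at most $6k$ with the following property. For each part $W$ there is $K\subseteq U$, with $1\le|K|\le4$, such that every full set $S\subseteq W$ satisfies $\rho(K,S)\le4\,\mathrm{diam}(S)$.*

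PROOF. Consider only the paths that meet $U$. Each of them shares a vertex of $U$ with another path, because $H[U]$ is connected and $r(U)>0$. A full set $S$ therefore meets all of them.

The *hull* of $S$ on $P_i$ is the smallest subpath containing $S\cap P_i$. For a vertex $v$ of $P_i$ outside this hull, let $\mathrm{side}_i(v)$ be $-1$ if $v$ comes before the hull and $+1$ if it comes after.

Put $\xi_{ij}=+1$ if $r_{ij}(U)=1$, and $\xi_{ij}=-1$ if $r_{ij}(U)=2$. If $v\in U\cap P_i\cap P_j$ lies outside both hulls, then

$$\mathrm{side}_i(v)\,\mathrm{side}_j(v)=\xi_{ij}. \tag{3}$$

To see this, compare $v$ with a vertex of $S\cap P_i\cap P_j$. When $r_{ij}(U)=1$, that vertex has the same offset as $v$. When $r_{ij}(U)=2$, fullness lets us choose one with a different offset.

*Case 1: there are no signs $\xi_i\in\{-1,+1\}$ such that $\xi_{ij}=\xi_i\xi_j$ whenever $r_{ij}(U)>0$.*

Then any two full sets $S,S'$ have intersecting hulls on some path. Otherwise, let $\xi_i$ be the side of the hull of $S$ on which the hull of $S'$ lies. Applying (3) to the vertices of $S'$ would show that these are such signs.

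Choose a full set $S_0$ of least diameter and a vertex $c\in S_0$. By (2), a vertex in a hull of $S$ is within $\mathrm{diam}(S)$ of $S$. Hence every full $S$ satisfies

$$\rho(c,S)\le2\,\mathrm{diam}(S_0)+\mathrm{diam}(S)\le3\,\mathrm{diam}(S).$$

Take the single part $U$ and $K=\{c\}$.

*Case 2: such signs exist.*

Assume that $P_1$ meets $U$ and that $\xi_1=+1$. List the vertices of $U\cap P_1$ in path order as $x_1,\dots,x_q$. For $0\le a<b\le q+1$, consider the sets $A\subseteq U$ that contain $x_1,\dots,x_a$ and avoid $x_b,\dots,x_q$. Let $\kappa(a,b)$ be the least number of arcs between such a set $A$ and $U\setminus A$.

Let $S$ be full, let $\Delta=\mathrm{diam}(S)$, and pick $z\in S\cap P_1$. Let $x_{a+1}$ and $x_{b-1}$ be the first and last listed vertices in $B(z,4\Delta)$. We claim that

$$\kappa(a,b)\le6k. \tag{4}$$

There is a set $B$ with $B(z,2\Delta)\subseteq B\subseteq B(z,4\Delta)$ whose boundary has at most $6k$ arcs. This follows from Lemma 1 if $\Delta>0$, and otherwise we take $B=\{z\}$. By (2), $B$ contains all hulls of $S$.

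Give each $v\in U\setminus B$ the sign $\xi_i\,\mathrm{side}_i(v)$, where $P_i$ is a path through $v$. By (3), the choice of path does not matter. The two ends of an arc inside $U\setminus B$ get the same sign. Let $A$ be the set of negative vertices. It contains $x_1,\dots,x_a$ and avoids $x_b,\dots,x_q$, and every arc between $A$ and $U\setminus A$ has its other end in $B$. This proves (4).

Now put $a_0=0$, and let $a_{t+1}$ be the least $b>a_t$ with $\kappa(a_t,b)\le6k$. It exists because $\kappa(a_t,q+1)=0$. Stop when $a_T=q+1$. Note that $a_1=1$.

For $0\le t<T$, let $A_t$ be an inclusion-minimal set attaining $\kappa(a_t,a_{t+1})$. The intersection $A_t\cap A_{t+1}$ is admissible for index $t$, and the union is admissible for index $t+1$. Cut size is submodular, so the intersection is also optimal for index $t$. Minimality gives $A_t\subseteq A_{t+1}$.

We have $A_0=\emptyset$, and $A_{T-1}=U$ by connectivity. So the nonempty sets $W_t=A_{t+1}\setminus A_t$ form an ordered partition of width at most $6k$. For the part $W_t$, let $K$ consist of the listed vertices with indices

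$$a_t,\quad a_{t+1}-1,\quad a_{t+1},\quad a_{t+2}-1,$$

omitting indices outside $[1,q]$. The index $a_{t+1}$ is never omitted.

Let $S\subseteq W_t$ be full, and take $z=x_s$ and $a,b$ as in (4). Since $a_t<s<a_{t+2}$, there is $h\in\{t,t+1\}$ with $a_h\le s<a_{h+1}$. If both $a\ge a_h$ and $b<a_{h+1}$ held, then $\kappa(a_h,b)\le\kappa(a,b)\le6k$ would contradict the choice of $a_{h+1}$. Therefore

$$a+1\le a_h\le s\qquad\text{or}\qquad s\le a_{h+1}-1\le b-1.$$

In either case, a vertex of $K$ lies on $P_1$ between $z$ and a vertex of $B(z,4\Delta)$, endpoints included. By (2), $\rho(K,S)\le4\Delta$. □

THEOREM 1. *The union of $k$ shortest paths in a digraph with positive arc lengths has cutwidth $O(k^4)$, even when each arc is counted once for every path using it.*

PROOF. We show by induction on the rank that every set $U$ within a strong component satisfies $\mathrm{cw}(U)\le1+c\,k^2r(U)$, for an absolute constant $c$.

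The weak components of $H[U]$ can be placed one after another, so assume that $H[U]$ is connected. If $r(U)=0$, it is a path and has cutwidth at most 1.

Otherwise, apply Lemma 4 and refine each part by Lemma 3, using its set $K$. By (1), the resulting partition has width $O(k^2)$. If one of its parts $W$ is full, then

$$\rho(K,W)\le4\,\mathrm{diam}(W)\le\tfrac45\,\rho(K,W).$$

This forces $\mathrm{diam}(W)=0$, so $W$ is a single vertex. Every other part has smaller rank, and (1) completes the induction.

Finally, a topological order of the strong components of $H$ has width at most $k$. Apply (1) once more and use $r(U)\le k(k-1)$. □

## 4. GENERAL $k$-DEADLINE PROBLEM

We first reduce to hop counts. Replace each arc by $L$ internally disjoint paths with $1,\dots,L$ arcs. The first arc of the $h$-th path is live with probability $\Pr[\text{delay}=h\mid\text{delay}\ge h]$, taken to be 0 if the condition is impossible. Its other arcs are always live. The length of the shortest live replacement path then has the distribution of the original delay.

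From now on $n$ is the size of this new graph, after deleting arcs that are never live. Its arcs are numbered $1,\dots,m$, and arc $e$ is live with probability $p_e\in(0,1]$. A *configuration* is a set of live arcs, which we also view as a bit vector. Let $\mu$ be the product measure on configurations, and let $\mathcal L$ be the event in Problem 1.

We may assume that every demand has $s\ne t$ and $1\le\delta<n$, that no alarm is empty, and that $k\le n^2$.

### 4.1 The Sweep Program

A *program* is an acyclic directed multigraph with a start node $o$ and an end node. Each of its edges is labelled by an arc of $G$. A *run* is a directed path in the program, and it is *complete* if it joins the start to the end. It is *clean* if its labels are distinct, and *live* in a configuration if that configuration contains all its labels.

LEMMA 5. *For $J$ alarms, one can construct in time $\mathrm{poly}(J)\,n^{O(k^4)}$ a program with two properties:*

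*(i) the label set of every complete run belongs to $\mathcal L$;*

*(ii) every inclusion-minimal member of $\mathcal L$ is the label set of a clean complete run.*

PROOF. Fix an alarm with demands $(s_i,t_i,\delta_i)$, and let $w$ be the bound of Theorem 1. A *piece* is a tuple $(i,a,b,x,y)$ with $0\le a<b\le\delta_i$. It records that hops $a+1,\dots,b$ of route $i$ lead from $x$ to $y$. A node is a set of at most $2w+k$ pieces, in which the pieces of each route have disjoint intervals $[a,b]$.

An edge labelled $e=(x,y)$ chooses a nonempty set of routes and one uncovered hop $h$ on each. It adds the corresponding pieces $(i,h-1,h,x,y)$. Pieces of one route whose intervals touch must agree on the vertex where they touch, and are then merged. The edge exists if the result is a node.

A node is *accepting* if each route consists of a single piece $(i,0,b_i,s_i,t_i)$. Remove the edges leaving accepting nodes. Over all alarms, merge the empty nodes into the start node and the accepting nodes into the end node. The program has size $Jn^{O(k^4)}$, and it is acyclic because every edge covers more hops. Along any run from the start, each piece is realized by a walk using labels already read. This gives (i).

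For (ii), let $Z$ be minimal in $\mathcal L$. Choose an alarm that it meets, and a shortest path within $Z$ for each demand. By minimality, the union of these paths is $Z$. Order their vertices by Theorem 1 and read the arcs of $Z$ in order of their tails. Read each arc once, for all the routes that use it.

Suppose that the current tail is $v$ and the earlier vertices form the set $A$. On each route, the arcs read so far are exactly those with tail in $A$, or exactly those with tail in $A\cup\{v\}$. Each piece therefore ends at its target or with an arc leaving one of these two sets. There are at most $k+2w$ pieces, so this is a clean complete run. □

Other runs may repeat labels, because a node does not remember which arcs have been read. Schemes for read-once programs [23] therefore do not apply directly.

Delete all nodes that lie on no complete run. If none remain, then $\ell=0$. Let $N$ be the number of nodes, plus the number of edges, plus $m$.

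For nodes $u,v$, let $F_{uv}$ be the event that some run from $u$ to $v$ is live, and write $F_v=F_{ov}$. Harris's inequality [17] states that increasing events are positively correlated under a product measure. Hence

$$\mu(F_u)\,\mu(F_{uv})\le\mu(F_v). \tag{5}$$

For the analysis, give the $j$-th program edge the cost $1+2^{-j}$. Different runs from $o$ then have different costs, and a run with fewer edges is cheaper. Let $\mathrm{best}_v(Z)$ be the cheapest run from $o$ to $v$ that is live in $Z$. Each of its prefixes is the best run to its own last node.

Let $S_v\subseteq F_v$ be the event that $\mathrm{best}_v(Z)$ exists and is clean. At the end node,

$$S_{\mathrm{end}}=F_{\mathrm{end}}=\mathcal L. \tag{6}$$

Indeed, by (i) the labels of a complete run contain a minimal member of $\mathcal L$. If the run repeats a label, then (ii) supplies a live complete run with fewer edges.

### 4.2 A Random Walk on Partial Leaks

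We process the nodes in topological order and compute positive weights satisfying

$$\mu(S_u)\le z_u\le2\mu(F_u), \tag{7}$$

starting with $z_o=1$. Fix a node $v\ne o$ and suppose that (7) holds for all earlier nodes. Give $v$ the provisional weight $z_v=y$, where $y$ is the largest value of $z_up_e$ over edges $u\to v$ with label $e$. By (5), $y\le2\mu(F_v)$.

The states of the walk are the pairs $(u,X)$ with $X\in F_{uv}$ and $\mu(X)>0$. Such a state lies in *layer* $u$ and has weight $\pi(u,X)=z_u\mu(X)$. Layer $v$ contains every configuration of positive measure.

Each of the following moves is selected with probability $1/(2N)$. The walk stays put with the remaining probability, and also when the selected move does not apply or is rejected.

- **Refresh arc $j$.** Resample $X_j$. Accept if the result is a state.
- **Advance along an edge $u\to u'$ labelled $e$.** From $(u,X)$ with $e\in X$, resample $X_e$ to obtain $X'$. If $(u',X')$ is a state, accept with probability $\min\{1,z_{u'}/(z_up_e)\}$.
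- **Retreat along that edge.** From $(u',X')$, move to $(u,X'+e)$ with probability $\min\{1,z_up_e/z_{u'}\}$.

Define the *capacity* of a transition as $2N$ times its probability times the weight of its initial state. A refresh between $(u,X-j)$ and $(u,X+j)$ has capacity

$$z_u\,\mu(X-j)\,p_j=z_u\,\mu(X+j)(1-p_j)\ \ge\ \tfrac12z_u\min\{\mu(X-j),\mu(X+j)\} \tag{8}$$

in both directions. A transition between $(u,X'+e)$ and $(u',X')$ has capacity

$$\min\{z_up_e,z_{u'}\}\,\mu(X') \tag{9}$$

in both directions. The transition matrix $\mathsf P$ is therefore reversible with respect to $\pi$. Its Dirichlet form is

$$\mathcal E(\varphi)=\langle\varphi,(I-\mathsf P)\varphi\rangle_\pi=\frac1{2N}\sum\mathrm{capacity}\cdot\big(\varphi(x)-\varphi(x')\big)^2,$$

where the sum counts each transition and its reverse once.

We do not need this walk to mix. We only need low-congestion routes from $S_v$, in layer $o$, to layer $v$. The difficulty is that conditioning on a run being best makes the arcs of competing runs scarce. We undo this bias by adding arcs.

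Let $D$ be a decreasing event with $\mu(D)>0$, and let $Y\in D$ have positive measure. Put

$$q_j=\mu(\text{arc }j\text{ is live}\mid D,\ Y_1,\dots,Y_{j-1}).$$

Then $q_j\le p_j$. Define $\mathrm{fill}_D(Y)$ by adding each missing arc $j$ to $Y$ with probability $(p_j-q_j)/(1-q_j)$, using independent coins. This is the sequential Knothe–Rosenblatt coupling, and it is used only in the analysis.

LEMMA 6. *Let $D'\subseteq D$ be decreasing events with $\mu(D')>0$. Draw $Y$ from $\mu$. If $Y\in D'$, let $X=\mathrm{fill}_D(Y)$ and $X'=\mathrm{fill}_{D'}(Y)$, with independent coins. Then, for every $0\le j\le m$ and every configuration $x$,*

$$\Pr\big[Y\in D'\text{ and }(X_{\le j},X'_{>j})=x\big]\le\mu(D)\,\mu(x).$$

PROOF. Suppose first that $Y$ has law $\mu(\cdot\mid D)$. Given $Y_{<j}$ and $X_{<j}$, the bit $X_j$ equals 1 with probability $q_j+(p_j-q_j)=p_j$. Thus $X_{\le j}$ has the product law, and so does $X_{>j}$ given $Y_{\le j}$. The same statements hold for $D'$ and $X'$.

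The bits $X_{\le j}$ depend only on $Y_{\le j}$ and their own coins. Given these and the event $Y\in D'$, the bits $X'_{>j}$ still have the product law. So the probability in the lemma equals

$$\Pr[Y\in D',\,X_{\le j}=x_{\le j}]\cdot\mu(x_{>j}).$$

Enlarging $D'$ to $D$ in the first factor bounds it by $\mu(D)\mu(x_{\le j})$. □

LEMMA 7. *If $\varphi=1$ on layer $v$, then*

$$\sum_{Z\in S_v}\mu(Z)\big(1-\varphi(o,Z)\big)^2\le8N^4\,\mathcal E(\varphi).$$

PROOF. For a clean run $P$ from $o$ to $u$, write $P$ also for its label set, and let $p(P)=\prod_{e\in P}p_e$. Define

$$D_P=\{Y:\mathrm{best}_u(Y\cup P)=P\},\qquad\omega(P)=p(P)\,\mu(D_P).$$

The event $D_P$ is decreasing and does not depend on the coordinates in $P$. The number $\omega(P)$ is the probability that $P$ is the best run to $u$. Summing it over the clean runs to $u$ gives $\mu(S_u)$. If a clean run $P'$ extends $P$ by an edge labelled $e$, then $D_{P'}\subseteq D_P$, and so $\omega(P')\le p_e\,\omega(P)$.

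*The routes.* Draw $Z$ and $Z^*$ independently from $\mu$, and suppose that $Z\in S_v$. Let $P^0,P^1,\dots$ be the successive prefixes of $\mathrm{best}_v(Z)$, ending at nodes $u_0=o,u_1,\dots$. Obtain $Y^h$ from $Z$ by replacing the coordinates in $P^h$ with those of $Z^*$. Let

$$X^h=\mathrm{fill}_{D_{P^h}}(Y^h),$$

with new coins for each $h$. In particular, $X^0=Z$.

Let $e$ be the label of the edge from $u_h$ to $u_{h+1}$. Within layer $u_h$, change $X^h$ into $X^{h+1}+e$ by setting the coordinates in the order $m,\dots,1$. Then advance to $(u_{h+1},X^{h+1})$.

The run is clean and filling only adds arcs. Every configuration on this route therefore contains the labels of the remaining part of the run, so the route stays in the state space. It leads from $(o,Z)$ to layer $v$ in at most $N^2$ transitions.

*The load on a refresh.* Fix a clean run $P$ to $u$ with $h$ edges, and a clean extension $P'$ by one edge labelled $e$. Consider the event that $Z\in S_v$ and $P^{h+1}=P'$. It implies that $P\subseteq Z$ and $Y^h\in D_{P'}$. For this fixed $P$, the vector $Y^h$ has law $\mu$ and is independent of the event $P\subseteq Z$.

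Filling for $D_{P'}$ neither reads nor changes coordinate $e$. Hence $X^{h+1}+e$ is distributed as $\mathrm{fill}_{D_{P'}}(Y^h)$. By Lemma 6, the probability that our event occurs and the $j$-th intermediate configuration equals $x$ is at most

$$p(P)\,\mu(D_P)\,\mu(x)=\omega(P)\,\mu(x).$$

Summing over $P$ and the at most $N$ choices of the next edge gives at most $Nz_u\mu(x)$.

This bound applies both before and after coordinate $j$ is set. Each direction of a refresh between $X-j$ and $X+j$ is therefore used with probability at most $Nz_u\min\{\mu(X-j),\mu(X+j)\}$. By (8), the total load is at most $4N$ times the capacity.

*The load on an advance.* The same event implies that $P'\subseteq Z$ and $Y^{h+1}\in D_{P'}$. Apply Lemma 6 with both events equal to $D_{P'}$. The probability that our event occurs and $X^{h+1}=x$ is at most $\omega(P')\mu(x)$.

Sum over the runs $P'$ that end with a given edge $u\to u'$. The result is at most $\min\{p_e\mu(S_u),\mu(S_{u'})\}\,\mu(x)$. For $u'\ne v$, this is at most the capacity (9) by (7). For $u'=v$ it is also at most the capacity, because $y\ge z_up_e$.

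Finally, write $1-\varphi(o,Z)$ as the sum of the increments of $\varphi$ along its route. Apply Cauchy–Schwarz and take expectations. The left side of the lemma is at most $N^2\cdot4N\cdot2N\,\mathcal E(\varphi)$. □

### 4.3 Approximation Algorithm

For $0<\epsilon\le1$, put

$$\eta=\frac\epsilon8,\qquad\beta=\frac{\eta^2}{4N^5},\qquad M=\left\lceil\frac{64N}{\beta^2\eta^2}\right\rceil.$$

An *excursion* starts at $(v,X)$, with $X$ drawn from $\mu$. Before each step it stops with probability $\beta$. It also stops when a step ends in layer $v$. Its *score* is the number of its visits to layer $o$, plus $\eta/N$ times the number of its visits outside layer $v$.

```
  Input : the program of Lemma 5 and an accuracy ε
  Output: an estimate of ℓ
1 z_o ← 1
2 for each node v ≠ o, in topological order
3     y ← maximum of z_u·p_e over edges u → v with label e
4     run M independent excursions, giving v the weight y
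5     z_v ← y·(average score + η)/(1 − η)
6 return z_end
```

Algorithm 1: Sweep Estimator

THEOREM 2. *For $k$-Deadline Leakage on a digraph of size $n$ with independent delays in $\{1,\dots,L,\infty\}$, a randomized algorithm outputs $z$ such that*

$$\ell\le z\le(1+\epsilon)\,\ell$$

*with probability at least $3/4$. Its running time is $(nL)^{O(k^4)}$ times a polynomial in the input size and $1/\epsilon$. In particular, it is an FPRAS for fixed $k$ and polynomially bounded $L$.*

PROOF. Consider the round for $v$, and assume (7) for the earlier nodes. Let $\tau$ be the hitting time of layer $v$, and set $\varphi(x)=\mathbb E_x[(1-\beta)^\tau]$. Define

$$A=\sum_{x\text{ in layer }o}\pi(x)\varphi(x),\qquad V=\sum_{x\text{ outside layer }v}\pi(x)\varphi(x).$$

Then $A\le\mu(F_v)$. By (5) and (7), $V\le2N\mu(F_v)$.

We have $\varphi=1$ on layer $v$, and $\varphi=(1-\beta)\mathsf P\varphi$ elsewhere. Consequently,

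$$\mathcal E(\varphi)=\mathcal E(1-\varphi)=\frac\beta{1-\beta}\sum_x\pi(x)\varphi(x)(1-\varphi(x))\le2\beta V.$$

Cauchy–Schwarz, Lemma 7 and the arithmetic–geometric mean inequality give

$$\mu(S_v)-A\le\sqrt{16N^4\beta V\mu(S_v)}\le\eta\,\mu(S_v)+\frac{\eta V}N.$$

So the quantity $Q=A+\eta V/N$ satisfies

$$(1-\eta)\,\mu(S_v)\le Q\le(1+2\eta)\,\mu(F_v). \tag{10}$$

The excursions estimate $Q$. Let $x$ be a state outside layer $v$. By reversibility, $y$ times the probability that an excursion is at $x$ after $t$ steps equals $\pi(x)(1-\beta)^t\Pr_x[\tau=t]$. Summing over $t$ gives $\pi(x)\varphi(x)$. Hence the expected score is $Q/y$.

The score is at most twice the number of steps, so its second moment is at most $8/\beta^2$. By Chebyshev's inequality, the average score is within $\eta$ of $Q/y$, except with probability $1/(8N)$. In that case (10) and $y\le2\mu(F_v)$ give

$$\mu(S_v)\le z_v\le\frac{1+6\eta}{1-\eta}\,\mu(F_v)\le(1+\epsilon)\,\mu(F_v).$$

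This maintains (7). All rounds succeed with probability at least $7/8$, and then (6) gives the stated accuracy.

Whatever the weights are, the expected total number of steps is at most $NM/\beta$. Each step needs one reachability test in the program. Each weight is an earlier weight times an input probability and a rational of polynomial bit length, so all bit lengths remain polynomial. Aborting after eight times the bound on the expected running time adds at most $1/8$ to the failure probability. Lemma 5 and the reduction to hop counts bound $N$. □

### 4.4 Inapproximability Results

THEOREM 3. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates $\ell$ within a factor 2, even for a single alarm, in either of these settings:*

- *$k$ is part of the input, $L=1$, and every hop limit is 2;*
- *$k=2$, and each arc is either absent or has a given delay written in binary.*

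PROOF. Both constructions have at most $2q$ uncertain arcs, with $q\ge3$. Each is live with probability $p=2^{-3q}$, and all other arcs are always live. If some $h$ uncertain arcs suffice to meet the demands, then $\ell\ge p^h$. Otherwise $\ell\le4^qp^{h+1}=2^{-q}p^h$. A factor-2 approximation distinguishes these cases.

For the first setting, take a Set Cover instance with $q$ sets. Join $s$ to each set by an uncertain arc, and join each set to its elements. The demands $(s,x,2)$, over all elements $x$, can be met with $h$ uncertain arcs exactly when a cover of size $h$ exists.

For the second, take a Partition instance $b_1,\dots,b_q$ with sum $2T$. Create vertices $u_0,\dots,u_q$ and $w_0,\dots,w_q$. For each $j$, create two uncertain arcs $e_j,f_j$ on four new vertices. Add arcs from $u_{j-1}$ and $w_j$ to both tails, and from both heads to $u_j$ and $w_{j-1}$. The arc from $u_{j-1}$ to the tail of $e_j$ has delay $1+b_j$, as does the arc from $w_j$ to the tail of $f_j$. All other delays are 1.

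A walk from $u_0$ cannot reach $w_j$ before $u_j$. It therefore first reaches $u_j$ directly from $u_{j-1}$, through $e_j$ or $f_j$. The symmetric statement holds for walks from $w_q$. So each pair $e_j,f_j$ must contain a live arc, and in that case

$$d(u_0,u_q)=3q+\sum_{j:\text{ only }e_j\text{ live}}b_j,\qquad d(w_q,w_0)=3q+\sum_{j:\text{ only }f_j\text{ live}}b_j.$$

Both distances can be made at most $3q+T$ with $q$ uncertain arcs exactly when the Partition instance has a solution. □

The direction of the demands also matters. Approximating the probability that one pair is *not* connected is already #BIS-hard [15].

## 5. CONSEQUENCES FOR LEAKAGE ESTIMATION

COROLLARY 1. *In the model of Section 2.1, assign a rule to each of some targets, with a fixed total number $k$ of symbols. There is an FPRAS for the probability that the message leaks to all these targets. The network, the circle of trust and the hop limits are part of the input.*

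PROOF. Subdivide each arc $e=(u,v)$ by a new vertex $x_e$. The arc $(u,x_e)$ inherits the randomness of $e$, and $(x_e,v)$ is always live. Now $e$ is live exactly when the demand $(u,x_e,1)$ is met. An original walk of at most $h$ hops from $u$ to $v$ exists exactly when $(u,v,2h)$ is met.

A walk matching a rule splits into one stretch per symbol. Enumerate the endpoints of these stretches, a suitable arc for each $\mathsf S$ or $\mathsf M$, and a hop allowance of at most $n$ for each $\diamond$. Keep the choices that respect the hop limits. This gives $n^{O(k)}$ alarms of at most $k$ demands, whose union is the required event. Apply Theorem 2. □

The circle-of-trust problem constrains each target separately, so $k\le4$ suffices for both rules of [11], however many targets there are. Estimate each leakage probability, taking medians of repeated runs, and accept a circle if every estimate is at most its threshold $\tau_j$. With high probability, this test rejects an unsafe circle and accepts one whose leakage probabilities are at most $\tau_j/(1+\epsilon)$.

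COROLLARY 2. *For fixed $k$ and polynomially bounded $L$, let $d_1,\dots,d_k$ be the distances of $k$ given pairs in the model of Section 2.2. Let $g\ge0$ be nonincreasing in each coordinate and given by a table of rationals. Then $\mathbb E[g(d_1,\dots,d_k)]$ has an FPRAS.*

PROOF. There are polynomially many distance vectors, and $g$ is a nonnegative combination of the indicators of its upper level sets. Each level set is a union of alarms, one for each of its vectors, where infinite coordinates impose no demand. Estimate each level set with sufficiently small failure probability and add the results. □

For example, this covers the probability that a message and its reply complete a round trip within $\delta$ hops over the same random network.

## 6. RELATED WORK

Dinh, Shen and Thai [11] introduced the SML model and bounded leakage by cutsets between breadth-first layers. Lemmas 1 and 2 also use distance layers, but apply them to a witness for the leak. Jin et al. [19] studied sampling methods for distance-constrained reachability. When the hop limits and $k$ are constant, the event has a DNF of polynomial size and Karp–Luby sampling [21] applies. The exponent of that method grows with the hop limits, while ours does not.

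The closest counting result is the FPRAS of Feng, Fu and Guo [15] for two-terminal reliability. The acyclic case was known earlier; see [2]. Chen and Liu [9] treat disjoint linkages between two terminal sets through matroid intersection. Those results impose no hop limits and prescribe no pairing among several terminals. Random walks with learned weights on auxiliary states, analyzed by routing, come from Jerrum, Sinclair and Vigoda [18], and the first version of [15] took this approach to reliability. Properties (i) and (ii) of Lemma 5 are the read-1 condition studied by Jukna [20].

Feldman and Ruhl [13] solved directed Steiner network for a fixed number of pairs, and Feldmann and Marx [14] bounded the cutwidth of its minimal solutions. Amarilli, Groz and Wein [1] turn a cutwidth bound into a search over boundary states, the idea that Lemma 5 follows. Babay, Dinitz and Zhang [4] handle length bounds in undirected graphs, where two routes can be chosen to share at most one segment. This fails in digraphs.

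Dumas et al. [12] bounded the pathwidth of undirected graphs covered by $k$ shortest paths. Polynomial bounds were obtained by Baste et al. [5] for edge covers and by Chen et al. [8] for vertex covers. For digraphs, the difference of two distance functions was used by Bérczi and Kobayashi [6]. Three recent papers solve directed $k$ disjoint shortest paths for every fixed $k$ [3, 7, 22], and they are the closest work on how directed shortest paths interact. We use none of their results and claim no priority for separator or treewidth bounds. Our estimator needs the linear order of Theorem 1, which bounded treewidth alone does not provide.

## 7. CONCLUDING REMARKS

For a fixed number of deadlines and independent, polynomially bounded positive integer delays, joint leakage can be approximated with arbitrary relative accuracy in polynomial time on every directed network. Shortest routes admit a linear sweep with a small boundary, and a random walk along this sweep estimates their joint probability.

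The result concerns complexity. The exponent is large, and we do not propose Algorithm 1 for interactive use. It also evaluates a given circle of trust and does not find an optimal one. Two natural questions remain: whether the cutwidth bound can be lowered to $O(k)$, and whether the fast sample-reuse method of [15] extends to several deadlines.
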